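# The Rate of Forgetting Heavy-Tailed Noise in Parameter-Free Interval-Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online convex optimization in which the gradient noise has a finite conditional $p$th moment whose size is unknown and changes over time. Existing interval guarantees charge every window for the largest noise level of the run. We determine how quickly earlier noise can be forgotten. Suppose the noise level is $\sigma$ on an interval $I$ of length $n$ and on the $d$ rounds before it, and $\sigma_0$ earlier. With $\rho=(p-1)/p$, $\chi=1+\log(T/n)$, and $\Lambda_I=1+P_I/D$, one learner attains

$$
\mathbb E\,\mathrm{Regret}_I(u)\le C_pD\Big[G\sqrt{n(\Lambda_I+\chi)}+\sigma n^{1/p}(\Lambda_I+\chi)^\rho+\sigma_0n^{1/p}\min\{\chi,\,nT/d^2\}^\rho\Big].
$$

It is given only the domain and the horizon. Conversely, when $n+d$ is at most a small constant fraction of $T$, every learner with the optimal finite-variance rate on the full horizon satisfies the corresponding lower bound, capped at $GDn$, with $\log(1+nT/(n+d)^2)$ in place of the minimum. Noise therefore persists for about $\sqrt{nT}$ rounds and then fades as $d^{-2\rho}$. A learner that is told $p<2$ can forget polynomially sooner, and we determine its rate too. For constant statistics, the result reduces the best known parameter-free interval cost from $\log^2T$ to the optimal $1+\log(T/n)$.

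## I. Introduction

Interval regret is meant for environments whose conditions change, and the noise level is one of those conditions. A learner that passes through a volatile period should eventually perform as well as its current feedback allows. The interval guarantee of Aggarwal [2] does not provide this, because its gradient and noise bounds must hold throughout the run. That work also leaves a gap when the statistics are constant. Its parameter-free learner pays an interval cost of $\log^2(2T)$, while supplied statistics permit $1+\log(T/n)$.

Let $D$ be the diameter of the domain and $P_I$ the comparator's path length on $I$. Write

$$
\Lambda_I=1+P_I/D,\qquad \rho=(p-1)/p,\qquad \chi_T(n)=1+\log(T/n),
$$

$$
\mathcal B_n(K;G,\sigma)=GD\sqrt{nK}+\sigma Dn^{1/p}K^\rho. \tag{1.1}
$$

A learner restarted at the beginning of $I$ can attain $O_p(\mathcal B_n(\Lambda_I;G,\sigma))$ with the statistics of $I$ alone [1]. We ask how much of the past must enter the bound when $I$ is not announced.

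**Main result and its significance.** Theorem 4.4 charges comparator movement at the window's own statistics. It charges the cost of locating the window at a polynomially discounted sum of earlier statistics. In particular, noise of level $\sigma_0$ that ended $d\ge\sqrt{nT}$ rounds before $I$ contributes

$$
\sigma_0Dn\,(T/d^2)^\rho. \tag{1.2}
$$

Theorem 5.1 shows that (1.2) is necessary, even if every gradient observed since then was exact. The memory therefore has length $\sqrt{nT}$, which can be polynomially longer than the window.

This also separates two aspects of parameter-freeness. With constant statistics, ignorance of $G,\sigma,p$ costs only a factor depending on $p$. With changing statistics, knowledge of $p$ replaces $T/d^2$ in (1.2) by the smaller quantity $T^{p-1}/d^p$. An unknown moment order thus has a polynomial price under gradient feedback.

**Technical novelty: fixed clipping scales with priced exposure.** The master is a chain of combiners, one for each dyadic clipping scale. A combiner cannot see the part of a gradient above its scale, so it pays a predictable penalty for each band of magnitudes that it ignores. Calibration errors at scale $b$ are weighted by $b$ and sum geometrically. This removes the $\log^2T$ term.

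**Technical novelty: rationed forgetting.** Whenever a penalty is lowered, the environment can exploit the learner again. Lowering all penalties at the critical speed would cost an extra $\log T$ in our full-horizon bound. We group the calibration counters by the cost of lowering them, and lower only one counter per group on each round. Faster counters have priority. Their service times form a geometric series, so slower counters are delayed only by a constant factor.

**Contributions.**

1. **Interval tracking with local statistics.** Theorem 4.4 handles arbitrary deterministic sequences of gradient and noise bounds. Corollary 4.5 closes the gap in [2] for every fixed $p$.
2. **A sleeping master that forgets.** Theorem 4.3 is stated for general conditional tails and has a universal constant.
3. **Lower bounds for forgetting.** Theorem 5.1 and Corollary 5.2 match the upper bound up to constants for $\sqrt{nT}\le d\le cT$, and up to $\chi_T(n)^\rho$ at shorter lags. Corollary 5.3 gives the price of an unknown moment order.

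## II. Related Work

**Static and dynamic regret.** Moving comparators were introduced by Zinkevich [17], and Ader attains the optimal exact-gradient rate [16]. Under finite $p$th moments, Liu [11] obtains the optimal static rate with AdaGrad. Aggarwal [1] determines the dynamic rate. We use the restarted base learners and the prescribed-window lower bound of [1].

**Interval and strongly adaptive regret.** Interval guarantees and geometric covers are developed in [9, 5], and are combined with moving comparators in [4, 15]. Xie et al. [14] adapt to an unknown Lipschitz constant, defined as a maximum over the run, with exact gradients. The closest work is [2]. From it we take the feedback model, the idea of calibrating exposure-weighted penalties in expectation by exponential tests, and the comparison of a null instance with an exceptional window. To our knowledge, no earlier result quantifies the effect of past noise as a function of its age.

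**Heavy tails and adaptive aggregation.** Shibukawa and Ito [13] attain the minimax full-horizon expert regret without knowing the moment order or scale. With bandit feedback, such adaptation has a cost [8]. Our wealth update is of the Prod type [3]. Combiners that lose almost nothing to a default prediction appear in [7], and Kapralov and Panigrahy [10] stack them across time scales. Our counters are variants of CUSUM [12].

*Table I. Comparison for fixed $p$. We abbreviate $\mathcal B_n(K;G,\sigma)$ to $\mathcal B_n(K)$ and $\chi_T(n)$ to $\chi$. All entries are capped at $GDn$. The lower bound concerns learners with the optimal finite-variance rate on the full horizon, and requires $n+d\le cT$.*

| Result | Noise bound | Supplied | Expected regret |
|---|---|---|---|
| [1], only $I=[T]$ | Global | None | $O(\mathcal B_T(\Lambda_I))$ |
| [2] | Global | None | $O(\mathcal B_n(\Lambda_I+\log^2 2T))$ |
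| [2] | Global | $G,\sigma,p$ | $O(\mathcal B_n(\Lambda_I+\chi))$ |
| Corollary 4.5 | Global | None | $O(\mathcal B_n(\Lambda_I+\chi))$ |
| Corollary 4.6 | $\sigma_0$ beyond lag $d$ | None | $O(\mathcal B_n(\Lambda_I+\chi)+\sigma_0Dn^{1/p}\min\{\chi,nT/d^2\}^\rho)$ |
| Corollary 5.2 | $\sigma_0$ beyond lag $d$ | None | $\Omega(\mathcal B_n(\Lambda_I+\chi)+\sigma_0Dn^{1/p}\log^\rho(1+\frac{nT}{(n+d)^2}))$ |

## III. Setup and Information Model

The domain $\mathcal X$ is a closed convex subset of a Euclidean space, with diameter $D\in(0,\infty)$. Fix $x_0\in\mathcal X$ and $T\ge2$. On round $t$ the learner plays $x_t\in\mathcal X$ and sees one vector $g_t$. The filtration $\mathcal F_t$ is generated by the learner's seed and $g_1,\dots,g_t$. Both $x_t$ and the convex loss $\ell_t$ are $\mathcal F_{t-1}$-measurable, and $v_t=\mathbb E[g_t\mid\mathcal F_{t-1}]\in\partial\ell_t(x_t)$.

For $p\in(1,2]$, round $t$ *has statistics* $(G_t,\sigma_t,p)$ if, almost surely,

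$$
\|v_t\|\le G_t,\qquad \mathbb E[\|g_t-v_t\|^p\mid\mathcal F_{t-1}]\le\sigma_t^p. \tag{3.1}
$$

These bounds are deterministic and unknown. Constant $G_t$ and $\sigma_t$ give the model of [2].

For a fixed interval $I=[s,s+n-1]$ and fixed comparators $u_t\in\mathcal X$, let

$$
\mathrm{Regret}_I(u)=\sum_{t\in I}[\ell_t(x_t)-\ell_t(u_t)],\qquad P_I=\sum_{t\in I,\,t>s}\|u_t-u_{t-1}\|.
$$

The *lag* of a round $t<s$ is $s-t$. Let $G_I$ and $\sigma_I$ be the maxima of $G_t$ and $\sigma_t$ over $I$. Convexity and unbiasedness imply

$$
\mathbb E\,\mathrm{Regret}_I(u)\le\min\Big\{G_IDn,\ \mathbb E\sum_{t\in I}\langle g_t,x_t-u_t\rangle\Big\}. \tag{3.2}
$$

Throughout, $C$ is a universal constant and $C_p$ depends only on $p$.

**The design order.** The learner has a parameter $\alpha\in(1,2]$ and adapts to every $p\le\alpha$. The choice $\alpha=2$ is parameter-free, and $\alpha=p$ corresponds to a supplied moment order. Define

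$$
\mathcal B_n^\alpha(K;G,\sigma)=GDn^{1/\alpha}K^{1-1/\alpha}+\sigma Dn^{1/p}K^\rho,\qquad \theta(d)=\frac{T^{\alpha-1}}{d^\alpha},
$$

with $\theta(0)=\infty$. Thus $\mathcal B^2_n=\mathcal B_n$, and $\theta(d)\ge1/T$ for $d\le T$.

**Tail profiles.** For $b>0$, put

$$
g_t^b=\frac{g_t}{\max\{1,\|g_t\|/b\}},\qquad \xi_t^b=\mathbf 1\{\|g_t\|>b\},\qquad h_t(b)=\operatorname*{ess\,sup}\mathbb E\big[(\|g_t^b\|/b)^\alpha\mid\mathcal F_{t-1}\big].
$$

The function $h_t$ is nonincreasing and satisfies $h_t(b/2)\le2^\alpha h_t(b)$. It bounds the conditional means of both $\xi_t^b$ and $\|g_t^b\|^2/b^2$. Under (3.1) with $p\le\alpha$,

$$
h_t(b)\le2(G_t/b)^\alpha+2(\sigma_t/b)^p, \tag{3.3}
$$

because $\min\{1,(x+y)^\alpha\}\le2x^\alpha+2y^p$ for $x,y\ge0$.

**Dyadic windows and base trajectories.** A dyadic window is an interval $[a2^k+1,(a+1)2^k]\subseteq[T]$ with integers $a,k\ge0$. The maximal dyadic windows inside $I$ partition it. For $0<\gamma\le1/2$, this cover satisfies

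$$
\sum_J|J|^{1-\gamma}\Lambda_J^\gamma\le Cn^{1-\gamma}\Lambda_I^\gamma,\qquad \sum_J|J|^{1-\gamma}\chi_T(|J|)^\gamma\le Cn^{1-\gamma}\chi_T(n)^\gamma. \tag{3.4}
$$

As in [1, 2], trajectory $j$ runs AdaGrad [6] and restarts from $x_0$ on rounds $1,1+2^j,\dots$. Its update is $x^{(j)}_{t+1}=\Pi_{\mathcal X}(x^{(j)}_t-Dg_t/\sqrt{2V_t})$, where $V_t$ sums the squared gradient norms since the restart. It does not move when $V_t=0$.

**Proposition 3.1 (Base comparison).** *Let a dyadic window $J$ of length $m$ have statistics $(G,\sigma,p)$ with $p\le\alpha$. Choose $j$ with $m/(2\Lambda_J)<2^j\le m/\Lambda_J$. Then*

$$
\mathbb E\sum_{t\in J}\langle g_t,x_t^{(j)}-u_t\rangle\le5\,\mathcal B_m^\alpha(\Lambda_J;G,\sigma).
$$

Both this proposition and (3.4) follow [2]. Appendix A gives the calculations and confirms that no round outside $J$ is involved.

## IV. Algorithm and Interval-Dynamic Guarantees

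### A. The sleeping master

The master aggregates finitely many *records*. Record $i$ has a deterministic interval support $J_i$, predictable predictions $y_{t,i}\in\mathcal X$ on $J_i$, and mass $\pi_i>0$, with $\sum_i\pi_i\le1$.

Let $M_t=\max_{t'\le t}\|g_{t'}\|$, with $M_0=0$. Set

$$
q_j=2^{\alpha j}/T,\qquad \delta_j=2^j/T,\qquad N=\min\{j\ge0:q_j\ge1\}.
$$

Scales $b$ range over all integer powers of two. Each scale has a *gate*, which holds a weight $W_i^b$ for each awake record. For each $0\le j<N$, scale $b$ also has two *counters*, $(b,j,=)$ and $(b,j,\le)$, initially $-\infty$. They test whether gradients exceed $b$ at a frequency above $q_j$ while the learner is exposed to them. Counters with the same value of $b2^j$ form a *group*.

**Algorithm 1 (Sleeping master with rationed forgetting).** On round $t$, do the following at every scale.

1. **Penalties.** Let $l_t^b$ be one plus the largest $j$ for which a counter $(b,j,\cdot)$ is nonnegative, and let $l_t^b=0$ if there is none. Put
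$$
\hat q_t^b=q_{l_t^b}\mathbf 1\{l_t^b\ge1\},\qquad a_t^b=\frac1b\sum_{b'\ge b}b'\hat q_t^{b'}.
$$

2. **Weights.** Delete expired records. Give weight $\pi_i$ to each record whose support starts at $t$. Divide all weights of the gate by $\max\{1,\sum_iW_i^b\}$.

3. **Decision.** Gate $b$ is *open* if $M_{t-1}/T\le b\le TM_{t-1}$ and $a_t^b\le1$. Start with $z_t^b=x_0$ above all open gates and descend by
$$
z_t^b=z_t^{2b}+\mathbf 1\{b\text{ open}\}\sum_iW_i^b(y_{t,i}-z_t^{2b}).
$$
Output the common value $x_t$ of $z_t^b$ below all open gates. Define the *exposure* $w_t^b=\|x_t-z_t^{2b}\|/D$, and observe $g_t$.

4. **Wealth.** If gate $b$ is open, multiply $W_i^b$ by $1+(r_{t,i}^b-a_t^b)/4$, where $r_{t,i}^b=\langle g_t^b,z_t^{2b}-y_{t,i}\rangle/(bD)$.

5. **Counters.** In each group, consider the counters with current value $S_t>-2$. If there are any, *serve* one with the largest $j$, breaking ties by a fixed rule. For counter $(b,j,=)$ put $\omega_t=w_t^b\mathbf 1\{l_t^b=j\}$, and for $(b,j,\le)$ put $\omega_t=w_t^b\mathbf 1\{l_t^b\le j\}$. Update
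$$
X_t=\omega_t(\xi_t^b-q_j),\qquad S_{t+1}=\widetilde S_t+X_t-\delta_j\mathbf 1\{\text{served}\}, \tag{4.1}
$$
where $\widetilde S_t=\max\{S_t,-j-4\}$ if $\xi_t^b=1$, and $\widetilde S_t=S_t$ otherwise.

Every $z_t^b$ lies in $\mathcal X$, and everything computed before $g_t$ is observed is predictable.

The state is effectively finite. Gates above $TM_{t-1}$ have never opened and share one state. Gates below $M_{t-1}/T$ never open again. Counters with $b\ge M_{t-1}$ equal $-\infty$, and groups with $b2^j<M_{t-1}/T$ affect no open gate. Only $O(\log T)$ gates and $O(\log^2T)$ counters need to be stored.

### B. Calibration inequalities and the local theorem

Write $\lambda_t^b=\mathbf 1\{b\text{ open}\}\sum_iW_i^b$ for the weight used in Step 3, and $\bar r_t^b=\langle g_t^b,z_t^{2b}-z_t^b\rangle/(bD)$.

**Lemma 4.1 (Pathwise budgets).** *The following hold for every observation sequence.*

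*(a) For every gate and every interval $J$, $\sum_{t\in J}(\lambda_t^ba_t^b-\bar r_t^b)\le8$.*

*(b) Let $O$ be the set of rounds of $J_i$ on which gate $b$ is open. Then*

$$
\sum_{t\in O}\frac{\langle g_t^b,z_t^b-y_{t,i}\rangle}{bD}\le8+4\log\frac1{\pi_i}+\sum_{t\in O}\Big(2a_t^b+\frac{\|g_t^b\|^2}{b^2}\Big).
$$

*(c) Every counter is always at most $1$. For a counter with index $j$ and every interval $J$,*

$$
\sum_{t\in J}X_t\le j+5+\delta_j\,\#\{t\in J:\text{the counter is served}\}.
$$

*Proof.* (a) The multipliers in Step 4 lie in $[1/2,5/4]$, and that step changes the total weight by $(\bar r_t^b-\lambda_t^ba_t^b)/4$. The total is at most one at the first decision of $J$ and is never negative. Step 2 adds at most one over the whole run.

(b) Consider $\Psi=\sum_kW_k^b-1-\log W_i^b\ge0$. The total weight before Step 2 is at most $5/4$. Hence the initial value of $\Psi$, plus all later increases from insertions, is at most $2+\log(1/\pi_i)$. Deleting another record decreases $\Psi$. Normalizing a total weight $Z>1$ changes it by $1-Z+\log Z\le0$.

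Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the change on an open round satisfies

$$
4\,\Delta\Psi\le\bar r_t^b-r_{t,i}^b+a_t^b+\tfrac14(r_{t,i}^b-a_t^b)^2\le\bar r_t^b-r_{t,i}^b+2a_t^b+\|g_t^b\|^2/b^2.
$$

Sum over $O$, noting that $r_{t,i}^b-\bar r_t^b=\langle g_t^b,z_t^b-y_{t,i}\rangle/(bD)$.

(c) If $\omega_t>0$, then $l_t^b\le j$, so $S_t<0$ and $S_{t+1}\le1$. Otherwise $S_{t+1}\le\max\{S_t,-j-4\}$. This proves the first claim.

Before the first round of $J$ with $\xi_t^b=1$, all $X_t$ are nonpositive. On that round $\widetilde S_t\ge-j-4$. Sum (4.1) from there, using $\widetilde S_t\ge S_t$ and the final bound $S\le1$. ∎

**Lemma 4.2 (Expected penalties forget the past).** *For every round $t$ and scale $b$,*

$$
\mathbb E\,\hat q_t^b\le C\max_{t'<t}\min\{h_{t'}(b),\theta(t-t')\},
$$

*where an empty maximum is zero.*

*Proof.* The case $t=1$ is immediate. Otherwise let $\eta$ be any number strictly larger than the maximum. Fix $j<N$ with $R:=q_j/\eta\ge33^2$. We show that

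$$
\Pr\{\text{a counter }(b,j,\cdot)\text{ is nonnegative on round }t\}\le8R^{-2}. \tag{4.2}
$$

*A quiet window.* Put $L=\lceil32/\delta_j\rceil\le33/\delta_j$ and $V=[t-L,t-1]\cap[T]$. Since $\theta(L)\ge q_j/33^2\ge\eta$, every $t'\in V$ has $h_{t'}(b)<\eta$.

Let $\mathcal Q$ consist of the counters in the group of $(b,j)$ whose index $j'$ is at least $j$. Such a counter has scale $b'=b2^{j-j'}$. On $V$, the conditional probability of $\xi^{b'}=1$ is therefore at most $2^{\alpha(j'-j)}\eta=q_{j'}/R$. For predictable $\omega\in[0,1]$, the bound $R^\omega-1\le\omega R$ gives

$$
\mathbb E[R^{X_{t'}}\mid\mathcal F_{t'-1}]\le\exp\{\omega_{t'}q_{j'}(1-\log R)\}\le1.
$$

By the maximal inequality for nonnegative supermartingales, conditionally on the past at any stopping time,

$$
\Pr\{\text{a subsequent partial sum of }X\text{ within }V\text{ reaches }x\}\le R^{-x}. \tag{4.3}
$$

*Climbs from the floor.* Let $\mathcal A$ be the event that some counter of $\mathcal Q$ has rounds $t'\le t''$ in $V$ with $\xi_{t'}^{b'}=1$ and

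$$
-j'-4+X_{t'}+\dots+X_{t''}>-2.
$$

The terms after $X_{t'}$ must then sum to more than $j'+1$. By (4.3) and a union bound,

$$
\Pr(\mathcal A)\le2\sum_{j'\ge0}\frac{Tq_{j'}}{R}\,R^{-j'-1}\le4R^{-2}.
$$

Unrolling (4.1) from any $t_0\in V$ shows the following on $\mathcal A^c$. Whenever a counter of $\mathcal Q$ has $S_{t_1}>-2$, with $t_0\le t_1\le t$,

$$
S_{t_1}\le S_{t_0}+\sum_{t'=t_0}^{t_1-1}X_{t'}-\delta_{j'}\,\#\{\text{its services in }[t_0,t_1)\}. \tag{4.4}
$$

*Total service.* For each counter of $\mathcal Q$, let $\Xi\ge0$ be its largest partial sum of $X$ starting at $\min V$, including the empty sum. Apply (4.4) from $\min V$ to its last service in $V$, and use $S\le1$ and $\delta_{j'}\le1$. On $\mathcal A^c$, it is served at most $(4+\Xi)/\delta_{j'}$ times in $V$.

The weights $1/\delta_{j'}$ sum over $\mathcal Q$ to at most $4/\delta_j$. Let $\bar\Xi$ be the average of the $\Xi$ under these weights. Inequality (4.3) gives $\mathbb E R^{\Xi/2}\le2$. Jensen's and Markov's inequalities then give $\Pr(\bar\Xi\ge4)\le2R^{-2}$. Outside this event and $\mathcal A$, the counters of $\mathcal Q$ are served on fewer than $32/\delta_j\le L$ rounds of $V$.

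*Conclusion of (4.2).* Outside those two events, both counters $(b,j,\cdot)$ are at most $-2$ on some round of $V$. If $|V|=L$, this holds on any round when no counter of $\mathcal Q$ is served. If $|V|<L$, it holds on round one.

The first round with this property is a predictable stopping time. By (4.4), either counter can be nonnegative on round $t$ only if its subsequent partial sum reaches $2$. By (4.3), this has probability at most $R^{-2}$ for each counter. Adding the probabilities proves (4.2).

Finally, $2\le q_{j+1}/q_j\le4$ gives

$$
\mathbb E\,\hat q_t^b\le4\cdot33^2\eta+\sum_{j:\,q_j\ge33^2\eta}4q_j\cdot8(\eta/q_j)^2\le C\eta.
$$

Let $\eta$ decrease to the maximum. ∎

**Theorem 4.3 (Sleeping aggregation with fading memory).** *Run Algorithm 1 on integrable vectors $g_t$ adapted to any filtration. Let record $i$ have support $J=[s,s+m-1]$, and define*

$$
\nu_J(b)=\max_{t\le\max J}\min\{h_t(b),\theta((s-t)_+)\}.
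$$

*If $K\ge1+\log(T/(m\pi_i))$ and $B>0$ satisfy $\max_{t\in J}h_t(B)\le K/m$, then*

$$
\mathbb E\sum_{t\in J}\langle g_t,x_t-y_{t,i}\rangle\le CD\Big[BK+m\int_B^\infty\nu_J(b)\,db\Big]. \tag{4.5}
$$

However frequent large gradients were at lag $d$, they enter (4.5) with frequency at most $\theta(d)$. The theorem assumes no moment order, so it also covers tails whose order changes over time.

**Proof structure.** The gate at scale $B$ competes with the record, and Lemma 4.2 controls its penalty. Each smaller gate loses at most a constant times its own scale. The penalties those gates pay cover the gradient bands they ignore, up to the counter budgets in Lemma 4.1(c). Because each group receives at most one service per round, the service costs form a geometric series. Appendix B contains the proof.

### C. Dynamic regret with local statistics

The learner applies Algorithm 1 in two layers.

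- For each dyadic window $J$ of length $m$, a fresh *inner* master runs on the rounds of $J$, with horizon parameter $2m$. Its records are the trajectories with $2^j\le m$, with masses $2^j/(2m)$. Call its output $y_t^J$.
- One *outer* master has the dyadic windows as records, with predictions $y_t^J$ and masses $|J|^2/(2T^2)$. Its output is played.

The masses in each master sum to at most one. All components share the same $g_t$. A round takes one oracle query, $O(\log T)$ projections, and $O(\log^3T)$ vector operations in exact arithmetic.

Given $I$, put $\chi=\chi_T(n)$ and define $d_*$ by $\theta(d_*)=\chi/n$. For $\alpha=2$ this is $d_*=\sqrt{nT/\chi}$. Let $G_{(j)}$ and $\sigma_{(j)}$ be the maxima of $G_t$ and $\sigma_t$ over $I$ and the rounds at lag at most $2^jd_*$. The *discounted statistics* are

$$
\bar G_I=\sum_{j\ge0}2^{-(\alpha-1)j}G_{(j)},\qquad \bar\sigma_I=\sum_{j\ge0}2^{-\alpha\rho j}\sigma_{(j)}.
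$$

**Theorem 4.4 (Interval regret with discounted statistics).** *Under (3.1) with $p\le\alpha$, for every fixed interval and comparator path,*

$$
\mathbb E\,\mathrm{Regret}_I(u)\le\min\Big\{G_IDn,\ \frac C\rho\big[\mathcal B_n^\alpha(\Lambda_I;G_I,\sigma_I)+\mathcal B_n^\alpha(\chi;\bar G_I,\bar\sigma_I)\big]\Big\}.
$$

*With $\alpha=2$, the learner uses only $\mathcal X$, $D$, and $T$.*

*Proof.* By (3.2) we may assume $G_I>0$. We begin with a calculation used in both layers. For $H(b)=2(G/b)^\alpha+2(\sigma/b)^p$, the choice $B=G(4m/K)^{1/\alpha}+\sigma(4m/K)^{1/p}$ gives $H(B)\le K/m$ and

$$
D\Big[BK+m\int_B^\infty H(b)\,db\Big]\le\frac{DBK}{\rho}\le\frac4\rho\,\mathcal B_m^\alpha(K;G,\sigma). \tag{4.6}
$$

Fix a window $J$ of length $m$ in the cover of $I$. With the trajectory of Proposition 3.1, split

$$
x_t-u_t=(x_t-y_t^J)+(y_t^J-x_t^{(j)})+(x_t^{(j)}-u_t).
$$

*Inner and base comparisons.* The selected trajectory has mass greater than $1/(4\Lambda_J)$, so $K=4\Lambda_J\ge1+\log(8\Lambda_J)$ is admissible. The inner master has seen no round outside $J$. Theorem 4.3, (3.3), (4.6), and Proposition 3.1 bound the last two comparisons together by $(C/\rho)\mathcal B_m^\alpha(\Lambda_J;G_I,\sigma_I)$.

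*Outer comparison.* Here $K=3\chi_T(m)$ is admissible. Let $H_k$ be the function $H$ formed from $G_{(k)}$ and $\sigma_{(k)}$, and put $\theta_k=\theta(2^{k-1}d_*)\le4\cdot2^{-\alpha k}\chi/n$. A round before $I$ has lag from $J$ at least as large as its lag from $I$. Therefore

$$
\nu_J(b)\le H_0(b)+\sum_{k\ge1}\min\{H_k(b),\theta_k\}.
$$

Use (4.6) for $H_0$. For the other terms use $\int_0^\infty\min\{(\sigma/b)^p,\theta\}\,db=\sigma\theta^\rho/\rho$, and the same identity with $\alpha$ in place of $p$. The outer comparison is at most

$$
\frac C\rho\Big[\mathcal B_m^\alpha(\chi_T(m);G_{(0)},\sigma_{(0)})+Dm\sum_{k\ge1}\big(G_{(k)}\theta_k^{1-1/\alpha}+\sigma_{(k)}\theta_k^\rho\big)\Big].
$$

Sum over the cover, using (3.4) and $\sum_J|J|=n$. Substituting the bound on $\theta_k$ produces the discounted statistics. ∎

**Corollary 4.5 (Constant statistics).** *If every round has statistics $(G,\sigma,p)$ with $p\le\alpha$, then*

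$$
\mathbb E\,\mathrm{Regret}_I(u)\le C_p\,\mathcal B_n^\alpha(\Lambda_I+\chi_T(n);G,\sigma).
$$

*Proof.* The two discounted sums are geometric series. ∎

For $\alpha=2$ this is the supplied-statistics rate of [2], attained without the statistics. The constant depends on $p$, whereas the constants in [2] are universal.

**Corollary 4.6 (Noise that ended $d$ rounds ago).** *Suppose $I$ and the rounds at lag at most $d$ have statistics $(G,\sigma,p)$, and earlier rounds have statistics $(G,\sigma_0,p)$, where $p\le\alpha$. Then*

$$
\mathbb E\,\mathrm{Regret}_I(u)\le C_p\big[\mathcal B_n^\alpha(\Lambda_I+\chi;G,\sigma)+\sigma_0Dn^{1/p}\min\{\chi,\,n\theta(d)\}^\rho\big]. \tag{4.7}
$$

*Proof.* Since $\sigma_{(j)}\le\sigma+\sigma_0\mathbf 1\{2^jd_*>d\}$,

$$
\bar\sigma_I\le C_p\big[\sigma+\sigma_0\min\{1,(d_*/d)^\alpha\}^\rho\big].
$$

Now use $\chi(d_*/d)^\alpha=n\theta(d)$. ∎

## V. The Statistical Cost of Forgetting

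Call a learner *$(\alpha,C_0)$-efficient*, where $C_0\ge1$, if

$$
\mathbb E\,\mathrm{Regret}_{[T]}(u)\le C_0D(G+\sigma)T^{1/\alpha} \tag{5.1}
$$

for every constant comparator, all $G,\sigma$, and every instance with constant statistics $(G,\sigma,\alpha)$. Our learner is efficient by Corollary 4.5. Any learner that attains the optimal static rate for every $p$, without knowing the statistics, is $(2,C_0)$-efficient for some constant $C_0$.

### A. A regret–forgetting tradeoff

A learner that forgets quickly must follow a signal that appears after a quiet period. The environment can imitate such a signal with skewed noise, and can repeat the imitation after every quiet period. The next theorem balances these two facts.

**Theorem 5.1 (Past noise forces regret on a noiseless window).** *Put $\varepsilon=(1000C_0)^{-2}$. Let $n\ge1$ and $d\ge0$ be integers with $((n+d)/T)^{\alpha-1}\le\varepsilon$, and set*

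$$
\kappa=\tfrac18\min\big\{n,\ \log(1+\varepsilon n\,\theta(n+d))\big\}.
$$

*Fix $G,\sigma_0>0$ and $p\in(1,2]$. For every $(\alpha,C_0)$-efficient learner there are an instance with statistics $(G,\sigma_0,p)$ on every round, an interval $I$ of length $n$, and a constant comparator such that*

$$
\mathbb E\,\mathrm{Regret}_I(u)\ge\tfrac18\min\{GDn,\ \sigma_0Dn^{1/p}\kappa^\rho\}.
$$

*The losses are fixed and linear, and the oracle outputs are independent. The gradients are exact on $I$ and on the $d$ preceding rounds.*

*Proof.* **Geometry and schedule.** Choose $u_-,u_+\in\mathcal X$ at distance $D$. Put $v=(u_+-u_-)/D$ and $f(x)=\langle v,x-u_-\rangle/D$, so that $f\in[0,1]$ on $\mathcal X$. Set

$$
L=n+d,\qquad y=\varepsilon n\theta(L),\qquad q=\kappa/n\le\tfrac18,\qquad m=n\lceil1/\kappa\rceil.
$$

Then $1\le qm\le1+\kappa$. The hypothesis gives $n/y\le L$. Since $\log(1+y)\ge y/(1+y)$, it follows that $n/\kappa\le8(n+L)$ and $d+m\le17L$.

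Divide time into periods of $d$ *quiet* rounds followed by a *burst* of $m$ rounds. As $L\le\varepsilon T$, the number $M$ of complete periods is at least $T/(34L)$. Quiet and leftover rounds have zero loss and zero gradient.

**The null instance.** Let $\Delta=\min\{G,\sigma_0q^\rho/4\}$. In every burst, use the loss $\Delta\langle v,x\rangle$ and return

$$
g_t=(-\Delta+2\Delta\zeta_t/q)\,v,
$$

where the $\zeta_t$ are independent Bernoulli variables with mean $q$. This oracle is unbiased.

For $\gamma\in(1,2]$ we have $\mathbb E|\zeta_t-q|^\gamma\le2q$, so the noise level of order $\gamma$ is at most $4\Delta q^{1/\gamma-1}$. Taking $\gamma=p$ shows that the instance has statistics $(G,\sigma_0,p)$. Taking $\gamma=\alpha$ and applying (5.1) to $u_-$ gives

$$
\sum_{t\text{ in bursts}}\mathbb E_0f(x_t)\le5C_0(qT)^{1/\alpha}/q.
$$

Split the bursts into windows of length $n$. On some deterministic window $I$, the average $\bar f=n^{-1}\sum_{t\in I}f(x_t)$ satisfies

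$$
\mathbb E_0\bar f\le\frac{5C_0(qT)^{1/\alpha}}{qmM}\le170C_0\Big(\frac q{\theta(L)}\Big)^{1/\alpha}\le170C_0\sqrt{\varepsilon/8}\,(1+y)^{-1/4}.
$$

The last step uses $q/\theta(L)=\varepsilon\kappa/y\le1$, the bound $\log(1+y)\le y/\sqrt{1+y}$, and $1/\alpha\ge1/2$.

**The alternative.** In the burst containing $I$, use the loss $-\Delta\langle v,x\rangle$ with exact gradients, and change nothing else. The $d$ rounds before $I$ lie in this burst or in the preceding quiet stretch, so they are noiseless.

The observations now have the null law conditioned on $\zeta_t=0$ throughout that burst. This event has null probability

$$
(1-q)^m\ge e^{-2-2\kappa}\ge e^{-2}(1+y)^{-1/4}.
$$

Hence $\mathbb E_1\bar f\le170e^2C_0\sqrt{\varepsilon/8}<1/2$. The expected regret to $u_+$ on $I$ is $\Delta Dn(1-\mathbb E_1\bar f)\ge\Delta Dn/2$, which proves the claim. ∎

The proof allows $C_0$ to depend on $T$. Relaxing the full-horizon guarantee by a polylogarithmic factor therefore changes the conclusion only by polylogarithmic factors.

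### B. The minimax rate and the price of an unknown moment order

**Corollary 5.2 (Lower bound in all parameters).** *Let $n+d\le(32C_0)^{-4}T$, $1\le\Lambda\le n$, and $0\le\sigma\le\sigma_0$. For every $(2,C_0)$-efficient learner, there are an instance and an interval as in Corollary 4.6, and a comparator with $\Lambda_I\le\Lambda$, such that*

$$
\mathbb E\,\mathrm{Regret}_I(u)\ge c\min\Big\{GDn,\ \mathcal B_n(\Lambda+\chi;G,\sigma)+\sigma_0Dn^{1/p}\log^\rho\Big(1+\frac{nT}{(n+d)^2}\Big)\Big\}. \tag{5.2}
$$

*The constant $c>0$ depends only on $C_0$.*

*Proof.* It suffices to obtain each summand separately, capped at $GDn$.

*Mean-gradient location cost.* Put $k=\min\{n/4,\log(T/n)/24\}\ge1/4$ and $\beta=\sqrt{k/n}\le1/2$. Use linear losses with exact gradients $GY_tv$, where the $Y_t$ are independent signs of mean $\beta$. Averaging (5.1) over these deterministic instances gives $\sum_t\mathbb E_0f(x_t)\le C_0\sqrt T/\beta$. Among $\lfloor T/n\rfloor$ disjoint windows, one therefore has $\mathbb E_0\bar f\le4C_0\sqrt{n/T}$.

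Reverse the mean on that window. The likelihood ratio has second moment

$$
\big(1+4\beta^2/(1-\beta^2)\big)^n\le e^{6k}\le(T/n)^{1/4}.
$$

Cauchy–Schwarz gives $(\mathbb E_1\bar f)^2\le4C_0(n/T)^{1/4}\le1/4$. Some sign sequence therefore has regret at least $\beta GDn/2\ge cGD\sqrt{n\min\{n,\chi\}}$. If $n\le\chi$, this already proves (5.2). Assume from now on that $n>\chi$.

*Noise terms.* Apply Theorem 5.1 with $\alpha=2$, once with $(d,\sigma_0)$ and once with $(0,\sigma)$. In both cases the logarithm defining $\kappa$ is at most $\chi<n$. The inequality $\log(1+\varepsilon x)\ge\varepsilon\log(1+x)$ yields the last summand of (5.2) and the term $\sigma Dn^{1/p}\chi^\rho$.

*Movement.* We use the lower bound of [1], in the conditional-moment form recorded in [2, Section V]. For $n\ge2$, every learner has an instance with statistics $(G,\sigma,p)$, zero losses outside a window of length $n$, and a comparator with $\Lambda_I\le\Lambda$, on which its expected regret is at least $\frac1{20}\min\{GDn,\mathcal B_n(\Lambda;G,\sigma)\}$. ∎

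In this range, (5.2) and the capped bound (4.7) agree up to constants when $d\ge\sqrt{nT}$. They also agree when $n+d\le\sqrt{nT}\,(n/T)^\gamma$ for a fixed $\gamma>0$, and when $\sigma_0=\sigma$. In the remaining cases they differ by at most $O(\chi^\rho)$.

For general $\alpha$, Theorem 5.1 matches the memory term of (4.7) once $d\ge n^{1/\alpha}T^{1-1/\alpha}$. Comparing $\alpha=2$ with $\alpha=p$ gives a separation.

**Corollary 5.3 (An unknown moment order has a polynomial price).** *Fix $p<2$ and $C_0$, and let $T$ be a sufficiently large fourth power. In the setting of Corollary 4.6, take a constant comparator and*

$$
n=T^{1/2},\qquad d=T^{3/4},\qquad \sigma=0,\qquad \sigma_0=GT^{\rho/2}.
$$

*Every $(2,C_0)$-efficient learner has worst-case expected regret at least $cGDn$. The learner with $\alpha=p$ is $(p,C_p)$-efficient and has expected regret at most $C_pGDn\,T^{-(2-p)\rho/4}$.*

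*Proof.* Here $\sigma_0n^{1/p}=Gn$ and $nT/(n+d)^2\ge1/4$, so Theorem 5.1 gives the lower bound. With $\alpha=p$ we have $n\theta(d)=T^{-(2-p)/4}$. The first term of (4.7) is $GDn((1+\chi)/n)^\rho$, which is of smaller order. ∎

The comparison is between full-horizon optimal learners. Theorem 5.1 invokes (5.1) only on an instance with $G\le\sigma$, and on such instances (5.1) is the usual static benchmark for the respective moment order.

## VI. Conclusions

A parameter-free learner that is optimal on the full horizon cannot treat a window as a fresh start. Earlier noise affects a window of length $n$ for about $\sqrt{nT}$ rounds, and its effect then decays as $d^{-2(p-1)/p}$. One learner attains this rate, and it also attains the supplied-statistics interval cost when the statistics are constant.

Three questions remain. The bounds differ by up to $\chi_T(n)^\rho$ at lags slightly below $\sqrt{nT}$. Our constants grow as $p$ approaches one. Finally, we have shown that the discount on earlier noise levels is optimal, but not the discount on earlier mean-gradient bounds.

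## Appendix A. Preliminaries and the base comparison

**Proof of (3.4).** The cover has at most two windows of each length $2^{\lfloor\log_2n\rfloor-k}$, $k\ge0$. Such a window satisfies $|J|^{1-\gamma}\le2^{-k/2}n^{1-\gamma}$ and $\chi_T(|J|)\le(k+2)\chi_T(n)$. Summing over $k$ proves the second inequality, and also gives $\sum_J|J|^{1-\gamma}\le Cn^{1-\gamma}$.

For the first inequality, use $\Lambda_J^\gamma\le1+(P_J/D)^\gamma$. Hölder's inequality and $\sum_JP_J\le P_I$ give $\sum_J|J|^{1-\gamma}P_J^\gamma\le n^{1-\gamma}P_I^\gamma$. ∎

**Proof of Proposition 3.1.** The following pathwise inequality is proved in [1] and restated in [2, Appendix A]. On every restart block $Q$, for arbitrary vectors $g_t$,

$$
\sum_{t\in Q}\langle g_t,x_t^{(j)}-u_t\rangle\le\sqrt2\,(D+P_Q)\Big(\sum_{t\in Q}\|g_t\|^2\Big)^{1/2}.
$$

For $Q\subseteq J$, the last factor is at most $G2^{j/2}+(\sum_{t\in Q}\|g_t-v_t\|^p)^{1/p}$. By Jensen's inequality, its mean is at most $G2^{j/\alpha}+\sigma2^{j/p}$.

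The window $J$ consists of $m/2^j<2\Lambda_J$ complete blocks, so $\sum_Q(D+P_Q)\le3D\Lambda_J$. Substituting $2^j\le m/\Lambda_J$ gives the claim, with constant $3\sqrt2<5$. ∎

## Appendix B. Proof of the sleeping-master theorem

Rescale the domain so that $D=1$. It suffices to prove the bound $C(BK+m\Phi)$ when $B$ is a power of two, where

$$
\Phi=\sum_{b\ge B}b\,\nu_J(b).
$$

Indeed, a general $B$ can be replaced by the power of two $B'\in[2B,4B)$, and monotonicity gives $\sum_{b\ge B'}b\nu_J(b)\le2\int_B^\infty\nu_J$.

Decompose

$$
\langle g_t,x_t-y_{t,i}\rangle\le\|g_t-g_t^B\|+\langle g_t^B,z_t^B-y_{t,i}\rangle+\langle g_t^B,x_t-z_t^B\rangle. \tag{B.1}
$$

Since $\|g_t^{2b}-g_t^b\|\le b\xi_t^b$, the first term has mean at most $\Phi$ for each $t\in J$. If $K>m/4$, the other two terms sum over $J$ to at most $Bm\le4BK$, and the proof is complete. Assume $K\le m/4$.

### A. The gate at scale $B$

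For $t\in J$, Lemma 4.2 gives $\mathbb E\hat q_t^b\le C\nu_J(b)$, and hence $\mathbb E[Ba_t^B]\le C\Phi$. By Lemma 4.1(b) and $h_t(B)\le K/m$, the open rounds contribute at most $C(BK+m\Phi)$ in expectation to the second term of (B.1).

On a closed round, that term is at most $\min\{B,\|g_t\|\}$. The gate can be closed for three reasons.

- If $a_t^B>1$, the term is at most $Ba_t^B$, whose mean is at most $C\Phi$.
- The rounds with $B>TM_{t-1}$ form an initial segment of the run. All but the last have $\|g_t\|<B/T$, so together they contribute at most $2B$.
- For the event $M_{t-1}>TB$, let $b'\ge B$ be the largest power of two not exceeding $TB$. Because $\theta\ge1/T$,
$$
B\Pr(M_{t-1}>TB)\le B\min\Big\{1,\ T\max_{t'<t}h_{t'}(b')\Big\}\le TB\,\nu_J(b')\le2\Phi.
$$

Thus the second term of (B.1) has expected sum at most $C(BK+m\Phi)$.

### B. The gates below $B$

Suppress the time index. Since $x=z^b$ for all small $b$, telescoping gives

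$$
\langle g^B,x-z^B\rangle=\sum_{b<B}\big[\langle g^b,z^b-z^{2b}\rangle+\langle g^{2b}-g^b,x-z^{2b}\rangle\big]\le\sum_{b<B}b\,(-\bar r^b+w^b\xi^b).
$$

The triangle inequality gives $w^b\le\sum_{b'\le b}\lambda^{b'}$. Therefore

$$
\sum_{b<B}b\,\hat q^bw^b\le\sum_{b'<B}\lambda^{b'}\sum_{b\ge b'}b\,\hat q^b=\sum_{b'<B}b'\lambda^{b'}a^{b'}.
$$

Combine the two displays, sum over $J$, and apply Lemma 4.1(a) with $\sum_{b<B}b=B$:

$$
\sum_{t\in J}\langle g_t^B,x_t-z_t^B\rangle\le8B+\sum_{b<B}b\sum_{t\in J}w_t^b(\xi_t^b-\hat q_t^b). \tag{B.2}
$$

The series converges absolutely and uniformly, so expectations may be taken term by term.

### C. The calibration error

Let $j_0$ be the least index with $q_{j_0}\ge K/m$. Since $1/T\le K/m\le1/4$, we have

$$
j_0<N,\qquad q_{j_0}\le4K/m,\qquad 2^{j_0}\le4KT/m.
$$

In particular $j_0\le CK$. Fix $b=2^{-k}B$ with $k\ge1$. On $J$, the conditional mean of $\xi_t^b$ is at most $2^{\alpha k}K/m\le q_{j_0+k}$. Split the rounds according to the predictable level $l_t^b$.

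- If $l_t^b\ge\min\{j_0+k,N\}$, then $\hat q_t^b$ is at least the conditional mean of $\xi_t^b$. These rounds have a nonpositive expected contribution.
- If $l_t^b=j$ with $j_0<j<\min\{j_0+k,N\}$, the summand in (B.2) is the increment $X_t$ of counter $(b,j,=)$.
- If $l_t^b\le j_0$, the summand is at most $q_{j_0}$ plus the increment $X_t$ of counter $(b,j_0,\le)$.

Each of these counters has $X_t=0$ outside the rounds assigned to it. At most $k$ counters are used, all with index below $j_0+k$. By Lemma 4.1(c), the contribution to (B.2) apart from services is at most

$$
\sum_{k\ge1}2^{-k}B\,[4K+k(j_0+k+5)]\le CBK.
$$

A service of a counter $(b,j,\cdot)$ contributes $b\delta_j=b2^j/T$. Every counter used above has $b2^j\le B2^{j_0}$, and each group is served at most once per round. Summing over the dyadic values of $b2^j$, all services together contribute at most

$$
m\cdot\frac{2B2^{j_0}}T\le8BK.
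$$

The expectation of (B.2) is therefore at most $CBK$. Together with the bounds on the first two terms of (B.1), this proves Theorem 4.3. ∎
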